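\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\reals}{\mathbb{R}}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of Relative Smoothness for Structure Learning\\ on Directed Acyclic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Romain and d'Aspremont that the acyclicity penalty $\Tr(I+\alpha W)^n$ is $1$-smooth relative to the kernel $(n-1)(1+\alpha\|W\|)^n$. Along a line, the theorem reduces to a termwise comparison of two sums, each with two nonnegative terms. We need neither an expansion of the penalty nor a formula for the Hessian of the norm. The sign constraint and the lower bound on the weights in the original statement also disappear: the inequality holds at every nonzero real matrix, with the same kernel and the same constant.
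\end{abstract}

\section{INTRODUCTION}

A directed acyclic graph (DAG) can be fitted to data by continuous optimization, using a smooth function of the weighted adjacency matrix to penalize cycles. On $n$ nodes, a common choice is a polynomial of degree $n$, whose curvature grows quickly with the weights. Bregman gradient methods can still use a constant step size, provided this curvature is dominated by that of a convex kernel. This property is called relative smoothness.

The main theorem of \citet{RA20} establishes it for the penalty and kernel
\begin{equation}\label{eq:fh}
f(W)=\mu\Tr(I+\alpha W)^n,\qquad h(W)=\mu(n-1)(1+\alpha\|W\|)^n,
\end{equation}
on nonnegative matrices of large enough total weight. Here we prove that theorem, and its version for signed weights, by a simpler argument.

\subsection{Related Work}
The theorem connects work on acyclicity penalties with work on gradient methods for functions of unbounded curvature.

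\paragraph{Acyclicity penalties} Trace penalties were introduced by \citet{Zh18}, and the form $\Tr(I+\alpha\,\cdot)^n$ is due to \citet{Yu19}. \citet{Wei20} study general polynomials with positive coefficients, and \citet{Rey26} use a log-determinant penalty on nonnegative weights.

\paragraph{Radial kernels} Relative smoothness was developed by \citet{BBT17} and \citet{LFN18}, and in its two-sided form by \citet{BSTV18}. Dominating a Hessian of polynomial growth by a function of the norm is a standard technique \citep[Prop.~2.1]{LFN18}, applied to matrix products by \citet{DAB19} and \citet{Muk19}. Their kernels differ from \eqref{eq:fh}. Earlier, \citet[proof of Thm.~4.4]{KM11} made a form of degree $m$ convex by adding a multiple of $\|x\|^m$, with a factor $m-1$ like the one in $h$.

\paragraph{The original proof} The only earlier proof for \eqref{eq:fh} that we know is in the supplement of \citet{RA20}. It has four steps.
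\begin{enumerate}
\item Expand $f$ by the binomial theorem, write its Hessian as a weighted double sum, and bound that sum by $\mu n(n-1)\alpha^2(1+\alpha\|W\|)^{n-2}\|H\|^2$ in the direction $H$.
\item Compute the Hessian of $h$ explicitly.
\item Regroup it and discard a term, which is nonnegative when $\|W\|\geq 1/((n-2)\alpha)$.
\item Compare the $\ell_1$ and $\ell_2$ norms to find a convex set inside that region.
\end{enumerate}

\paragraph{Contributions} We keep the bound of step 1, but read it off the product rule without expanding $f$. Steps 2 to 4 are replaced by one observation. If $r(t)=\|W+tH\|$, then
\[
\|H\|^2=(r')^2+rr''\qquad\text{and}\qquad r''\geq0 .
\]
This is the classical splitting of $H$ into radial and tangential parts. The chain rule expresses the second derivative of the kernel through the same nonnegative quantities $(r')^2$ and $r''$, with coefficients at least as large. Neither quantity has to be computed, and no threshold arises.

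Section~\ref{s:problem} recalls the optimization problem and Section~\ref{s:bregman} states the results. The complete proofs are in Appendix~\ref{s:proofs}, and use none of the works cited above.

\paragraph{Notations} Throughout, $n\geq2$, $\alpha>0$, $\mu\geq0$, and matrices are real and of size $n\times n$. The norm $\|\cdot\|$ is the Frobenius norm. By Cauchy--Schwarz, it satisfies
\begin{equation}\label{eq:cs}
|\Tr(MN)|\leq\|M\|\,\|N\|,\qquad \|MN\|\leq\|M\|\,\|N\|.
\end{equation}

\section{STRUCTURE LEARNING PROBLEM}\label{s:problem}

\paragraph{DAG Penalty} For a matrix $W$ with nonnegative entries, $\Tr W^k$ is the total weight of the closed walks of length $k$, so $f$ penalizes cycles. Given samples $X\in\reals^{m\times n}$ from a linear structural causal model, \citet{RA20} minimize
\[
\tfrac1m\|X(I-W)\|^2+\lambda\sum_{ij}W_{ij}+f(W)
\]
over $W\in\reals_+^{n\times n}$, where $\lambda\geq0$. Their algorithm linearizes only $f$, so this is the only term whose smoothness matters.

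\paragraph{Signed Weights} To allow both signs, they write $W=W^+-W^-$ with $W^+,W^-\geq0$, and use the penalty and kernel
\begin{equation}\label{eq:signed}
\hat f(W^+,W^-)=f(W^++W^-),\qquad \hat h(W^+,W^-)=h(W^++W^-).
\end{equation}

\section{BREGMAN GRADIENT METHODS}\label{s:bregman}

\subsection{Bregman Divergences \& Relative Smoothness}
Let $C$ be a convex subset of a Euclidean space, and let $\varphi,\psi$ be of class $C^2$ near $C$. Write $D_\varphi(x,y)=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle$.

\begin{definition}[Relative smoothness]
The function $\varphi$ is $1$-smooth relative to $\psi$ on $C$ if $|D_\varphi(x,y)|\leq D_\psi(x,y)$ for all $x,y\in C$.
\end{definition}

\begin{definition}[Hessian condition]
The pair $(\varphi,\psi)$ satisfies the Hessian condition at $x$ if $|\nabla^2\varphi(x)[v,v]|\leq\nabla^2\psi(x)[v,v]$ for every direction $v$.
\end{definition}

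The Hessian condition on $C$ implies relative smoothness on $C$, by Taylor's formula
\begin{equation}\label{eq:taylor}
D_\varphi(y+v,y)=\int_0^1(1-t)\,\nabla^2\varphi(y+tv)[v,v]\,dt .
\end{equation}
\citet{RA20} state both definitions without absolute values, but their supplement proves the two-sided bound, so we prove it too.

\subsection{Relative Smoothness For Structure Learning}
For $n\geq3$, their Theorem 3.3 gives relative smoothness on the convex set
\[
C_\alpha=\Big\{W\in\reals_+^{n\times n}:\ \sum_{ij}W_{ij}\geq\tfrac{n}{(n-2)\alpha}\Big\},
\]
and their supplement gives the Hessian condition on
\[
\mathcal M_\alpha=\Big\{W\in\reals_+^{n\times n}:\ \|W\|\geq\tfrac{1}{(n-2)\alpha}\Big\}.
\]
Neither set contains $0$, so the following statement includes both results.

\begin{theorem}\label{th:main}
The pair $(f,h)$ satisfies the Hessian condition at every nonzero $W\in\reals^{n\times n}$. Hence $f$ is $1$-smooth relative to $h$ on every convex set that does not contain $0$, and in particular on $C_\alpha$.
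\end{theorem}

The proof is in Appendix~\ref{s:pos}. For signed weights, their Theorem 3.4 concerns the convex set $C_\alpha^+$ of pairs of nonnegative matrices whose sum lies in $C_\alpha$.

\begin{theorem}\label{th:signed}
The pair $(\hat f,\hat h)$ satisfies the Hessian condition wherever $W^++W^-\neq0$. Hence $\hat f$ is $1$-smooth relative to $\hat h$ on every convex set of such points, and in particular on $C_\alpha^+$.
\end{theorem}

The proof is in Appendix~\ref{s:gen}.

\paragraph{The Domain} For $\mu>0$ the kernel $h$ is not differentiable at the origin, so Theorem~\ref{th:main} covers every point where the Hessian condition makes sense. With the value $\alpha=0.1/n$ used in the synthetic experiments of \citet{RA20}, membership in $C_\alpha$ requires a total edge weight above $10n$. By Theorem~\ref{th:main}, any positive lower bound can be used instead, whatever the value of $\alpha$.

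\section{CONCLUSION AND FUTURE WORK}
Relative smoothness of the DAG penalty follows from the product rule, Cauchy--Schwarz and the convexity of the norm, and it holds at every nonzero matrix. We have kept the factor $n-1$ in the kernel, and leave open the smallest factor for which the theorem remains true.

\appendix
\section{Proofs of relative smoothness}\label{s:proofs}

\subsection{One matrix -- Proof of Theorem~\ref{th:main}}\label{s:pos}

\begin{proof}
Both $f$ and $h$ are $\mu$ times a function of $\alpha W$, so we may take $\alpha=\mu=1$. Fix $W\neq0$ and $H$, and set $A(t)=I+W+tH$ and $r(t)=\|W+tH\|$. Below, functions of $t$ and their derivatives are evaluated at $t=0$. Since $r$ is convex and $(r^2)''=2\|H\|^2$,
\[
r''\geq0\qquad\text{and}\qquad (r')^2+rr''=\|H\|^2 .
\]
By the product rule and cyclicity of the trace, $(\Tr A^n)''$ is a sum of $n(n-1)$ terms $\Tr(A^iHA^jH)$ with $i+j=n-2$. By \eqref{eq:cs}, we have $\|AM\|\leq(1+r)\|M\|$ for every $M$, and each term has absolute value at most $\|A^iH\|\,\|A^jH\|\leq(1+r)^{n-2}\|H\|^2$. Therefore
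\begin{align*}
\big|(\Tr A^n)''\big|
&\leq n(n-1)(1+r)^{n-2}\big[(r')^2+r\,r''\big]\\
&\leq n(n-1)(1+r)^{n-2}\big[(n-1)(r')^2+(1+r)\,r''\big]\\
&=(n-1)\big((1+r)^n\big)''.
\end{align*}
This is the Hessian condition at $W$. Relative smoothness follows from \eqref{eq:taylor}.
\end{proof}

\subsection{Signed weights -- Proof of Theorem~\ref{th:signed}}\label{s:gen}

As in \citet{RA20}, this case follows by a linear substitution.

\begin{proof}
Put $W=W^++W^-$ and $H=H^++H^-$. On the line $(W^++tH^+,\,W^-+tH^-)$, the functions \eqref{eq:signed} equal $f(W+tH)$ and $h(W+tH)$. Apply Theorem~\ref{th:main}, and then \eqref{eq:taylor}.
\end{proof}

\end{document}
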